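# Robust Multi-Task Learning with r + 1 Samples per Task

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-task linear regression, a column-sparse matrix is often added to a low-rank model as protection against outlier tasks. We ask how many samples per task this protection costs, and find that it saves samples. Take T tasks with Gaussian designs in high dimension d, sharing a subspace of dimension r. We prove that the convex problem combining the nuclear norm with √(d/T) times the L₂,₁ norm recovers the subspace exactly from r + 1 noiseless samples per task. No method can use fewer. Recovery tolerates a fraction of outliers independent of d and T, and is stable under noise. For large r, the nuclear norm alone fails with almost twice as many samples, even without outliers. In that regime the robust problem succeeds only by flagging nearly all the clean tasks, and it needs exp(Θ(r))·d tasks. Shrinking the labels of a small fraction of the tasks beforehand reduces this number to O(r²d).

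## Contents

1. Introduction
2. Exact recovery of the subspace
3. Limits of the undamped problem
4. Discussion

A. Appendix

## 1. Introduction

A person who studies many short examples of a skill can find what they have in common without making sense of every one of them. Setting the confusing examples aside may even help. *Multi-Task Learning* also looks for common structure in many small datasets, and its robust versions can set tasks aside. In the linear model of [Chen et al. (2011)] and [Rossi (2023)], the parameter matrix is the sum of a low-rank part, which carries the shared representation, and a column-sparse part, which absorbs outlier tasks.

The second matrix is normally seen as insurance. It enlarges the model, so one expects to pay for it with more data. This suggests a question: *how many more samples per task does the robust convex problem need than the nuclear norm alone?*

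We show that it needs fewer. The sparse part also absorbs clean tasks whose few samples are badly placed. The remaining tasks then determine the subspace exactly, and all the clean tasks can be refitted on it.

### 1.1 Notations

We write $|x|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. If $\Theta$ has $T$ columns, $\Theta_t$ is its $t$-th column, $\operatorname{col}(\Theta)$ its column space, and $\|\Theta\|_{2,1}=\sum_t|\Theta_t|$. The matrix with columns $w_t$ is $[w_t]$. The symbols $X_t,\tilde X_t,S_t,A_t,G_t$ denote matrices attached to task $t$. Unnumbered constants $c,C>0$ may change from line to line.

### 1.2 Model

There are $T$ tasks with $n$ samples each. The designs $X_t\in\mathbb R^{n\times d}$ are independent, with i.i.d. $\mathcal N(0,1)$ entries. With $\mathcal X(\Theta)=[X_t\Theta_t]$, we observe

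$$Y=\mathcal X(\Theta^*+\Gamma^*)+\Xi,$$

where $\Xi$ is the noise.

The low-rank part is $\Theta^*_t=Uv_t$, where $U\in\mathbb R^{d\times r}$ is a fixed matrix with orthonormal columns. The $v_t$ are i.i.d. and independent of the designs. For some $\kappa\ge1$, all unit vectors $e$ and all $u>0$,

$$\mathbb E\langle v_t,e\rangle^2\le1,\qquad \mathbb P\big(|\langle v_t,e\rangle|\le u\big)\le\kappa u. \tag{1.1}$$

The first condition fixes the scale and the second expresses task diversity. Standard Gaussian vectors satisfy (1.1) with $\kappa=1$.

The columns of $\Gamma^*$ vanish outside a fixed unknown set $\mathcal O$ of at most $\epsilon T$ outliers. On $\mathcal O$ they are arbitrary measurable functions of $U$, of all the $v_t$, and of $(X_t)_{t\in\mathcal O}$. The set of clean tasks is $\mathcal I=\{1,\dots,T\}\setminus\mathcal O$.

### 1.3 Related work

[Chen et al. (2011)] proposed the nuclear norm plus $L_{2,1}$ penalty for multi-task learning. [Agarwal et al. (2012)] bounded the error of such decompositions, and [Rossi (2023)] adapted the bounds to task-specific designs. These bounds assume restricted strong convexity and contain a term that does not vanish with the noise. For the nuclear norm alone, the bound of [Boursier et al. (2022)] holds for every $n$, but also contains such a term.

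Moment methods work with very small tasks [Tripuraneni et al. (2021)], [Niu et al. (2024)] and can be made robust [Kong et al. (2020)], but they are not exact for finite $T$. Alternating methods converge to the truth on noiseless data [Thekumparampil et al. (2021)], [Nayer and Vaswani (2023)]. Their guarantees need at least a large multiple of $r$ samples per task, with logarithmic factors. The guarantees with outlier tasks in [Duan and Wang (2023)] and [Tian et al. (2025)] take $n$ at least of order $d$.

The closest results come from robust PCA. With identity designs, our problem is the one of [Xu et al. (2012)] and [McCoy and Tropp (2011)]. [Chen et al. (2016)] treat missing entries. They use order $r\log^2(d+T)$ entries per column, and their notion of success requires that no clean column be flagged. In matrix completion, $r+1$ suitably placed entries per column are known to suffice for identifiability [Pimentel-Alarcón et al. (2016)]. We know of no earlier guarantee of exact recovery by a convex relaxation with $r+1$ measurements per column.

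We borrow several ideas:

- Building a dual certificate from a problem restricted to the true subspace is due to [Xu et al. (2012)].
- [McCoy and Tropp (2011)] bounded the rank of the solution by $T$ times the squared weight, which led them to weights of order $\sqrt{d/T}$.
- The variational form of the nuclear norm is used as in [Argyriou et al. (2008)].
- Inequality (2.8) below resembles the permeance bounds of [Lerman et al. (2015)].

### 1.4 Contribution

Theorem 2.4 gives exact and stable recovery for $n\ge r+1$ and $d\gtrsim n^3$. It uses no restricted strong convexity, no spikiness constraint and no incoherence of $U$. The weight $\sqrt{d/T}$ depends neither on the rank nor on the number of outliers.

At $n=r+1$, the unmodified problem succeeds with $e^{O(r)}d$ tasks (Corollary 2.8). After a rescaling of some labels, $O(r^2d)$ tasks suffice (Corollary 2.9).

Theorem 3.2 is a converse for the unmodified problem when $n\le(2-\gamma)r$ and $r$ is large. The exponential factor is necessary, the weight cannot be much larger than $\sqrt{d/T}$, and nearly all the clean tasks must be flagged. In particular, the sparse term cannot be removed.

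## 2. Exact recovery of the subspace

### 2.1 Definition of the problem

Multiplying the labels of a task by a positive number does not change the shared subspace. We allow the following use of this freedom, which we call *damping*. Fix $p\in(0,1)$ and $a\in(0,1]$, and let $L=\{1,\dots,\lceil pT\rceil\}$. Put $a_t=a$ for $t\in L$ and $a_t=1$ otherwise, and let $Y^a=[a_tY_t]$. The choice $a=1$ leaves the data untouched.

We study

$$\min_{\Theta,\Gamma}\ \tfrac12\|Y^a-\mathcal X(\Theta+\Gamma)\|_F^2+\lambda\Big(\|\Theta\|_*+\sqrt{d/T}\,\|\Gamma\|_{2,1}\Big) \tag{2.1}$$

and its noiseless form

$$\min_{\Theta,\Gamma}\ \|\Theta\|_*+\sqrt{d/T}\,\|\Gamma\|_{2,1}\quad\text{s.t.}\quad\mathcal X(\Theta+\Gamma)=Y^a. \tag{2.2}$$

This ratio of penalties already appears, for a different reason, in [Rossi (2023)]. Apart from the spikiness term, the parameters calibrated to the noise in the proof of Corollary 2.7.2 there have ratio $(\sqrt d+\sqrt{\log T})/(\sqrt d+\sqrt T)$.

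**Definition 2.1.** *Exact recovery holds if every solution $(\hat\Theta,\hat\Gamma)$ satisfies $\operatorname{col}(\hat\Theta)=\operatorname{col}(U)$. A solution flags task $t$ if $\hat\Gamma_t\neq0$.*

**Proposition 2.1.** *Let $n\le r<d$, $v_t\sim\mathcal N(0,I_r)$, $\Gamma^*=0$ and $\Xi=0$. For any $T$, any estimator returns $\operatorname{col}(U)$ with probability zero for all but countably many subspaces.*

*Proof.* Given the designs, $Y_t$ is Gaussian with covariance $X_tUU^\top X_t^\top$, which is almost surely invertible. The laws of the data for different $U$ therefore have the same null sets. Under any one of them, the estimator has at most countably many atoms. □

### 2.2 Whitened designs

Assume from now on that $r<n<d$. Let $m=d-r$, and complete $U$ to an orthogonal matrix $(U,U_\perp)$. Define

$$S_t=(X_tX_t^\top/d)^{-1/2},\qquad \tilde X_t=S_tX_t,\qquad A_t=\tilde X_tU,\qquad G_t=\tilde X_tU_\perp .$$

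The noiseless whitened labels are $y_t=a_t\tilde X_t(\Theta_t^*+\Gamma_t^*)$. For a clean task, $y_t=a_tA_tv_t$.

Let $\mathcal A$ be the σ-field generated by all the $v_t$, by $(A_t)_{t\in\mathcal I}$ and by $(X_t)_{t\in\mathcal O}$. Every $A_t$ and $y_t$ is $\mathcal A$-measurable, and almost surely every $A_t$ has rank $r$.

**Proposition 2.2.** *If $\Xi=0$, the matrices $\hat\Theta$ solving (2.2) are the minimizers of*

$$F(\Theta)=\frac{\|\Theta\|_*}{\sqrt T}+\frac1T\sum_t|y_t-\tilde X_t\Theta_t|.$$

*Task $t$ is flagged exactly when $y_t\ne\tilde X_t\hat\Theta_t$.*

*Proof.* Since $\tilde X_t\tilde X_t^\top=dI_n$, the shortest feasible $\Gamma_t$ has length $|y_t-\tilde X_t\Theta_t|/\sqrt d$. Substitute this in (2.2) and divide by $\sqrt T$. □

We call $F_U=\min_{V\in\mathbb R^{r\times T}}F(UV)$ the *restricted problem*. Its data are $\mathcal A$-measurable. For $V\in\mathbb R^{r\times T}$ we put $D_V=(VV^\top/T)^{1/2}$, so that $\operatorname{tr}D_V=\|V\|_*/\sqrt T$.

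**Proposition 2.3.**

1. *For all $z\in\mathbb R^n$, $|A_t^\top z|^2+|G_t^\top z|^2=d|z|^2$. Given $\mathcal A$, the matrices $(G_t)_{t\in\mathcal I}$ are independent, and their laws are invariant under right multiplication by orthogonal matrices.*
2. *For fixed $x\neq0$, $x^\top(A_t^\top A_t)^{-1}x$ has the law of $|x|^2/\chi$, where $\chi/d\sim\mathrm{Beta}\big(\frac{n-r+1}2,\frac{d-n}2\big)$.*
3. *For any matrices $B_t$ and $\Theta$ of compatible sizes and any set of tasks $\mathcal J$,*
$$\frac1T\sum_{t\in\mathcal J}|B_t\Theta_t|\le\Big\|\frac1T\sum_{t\in\mathcal J}B_t^\top B_t\Big\|^{1/2}\frac{\|\Theta\|_*}{\sqrt T}. \tag{2.3}$$

*Proof.* The first point follows from $\tilde X_t\tilde X_t^\top=dI_n$ and the rotation invariance of $\tilde X_t$.

For the second, take $|x|=1$. Then

$$x^\top(A_t^\top A_t)^{-1}x=\min\{|z|^2:A_t^\top z=x\}=\tfrac1d\min\{|u|^2:u\in\operatorname{col}(X_t^\top),\ U^\top u=x\}.$$

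The space $\{u:U^\top u\in\mathbb Rx\}$ has dimension $d-r+1$. It meets $\operatorname{col}(X_t^\top)$ in a uniformly distributed subspace of dimension $n-r+1$. If $P$ projects on this subspace, the last minimum equals $|PUx|^{-2}$, and $|PUx|^2$ has the stated Beta law.

For $\Theta$ of rank one, (2.3) is the Cauchy–Schwarz inequality. The general case follows by summing over a singular value decomposition. □

### 2.3 Main result

**Theorem 2.4.** *For every $\kappa\ge1$ there is $p_0>0$ such that, for every $p\in(0,p_0]$, the following holds with a constant $C_0=C_0(\kappa,p)$. Let $a\in(0,1]$ and $\Lambda=C_0e^{C_0a^2r}/a$. Suppose that*

$$n\ge r+1,\qquad d\ge C_0n^3,\qquad \epsilon\le\frac1{n\Lambda}.$$

*Then, with probability at least $1-\Lambda\sqrt{nd/T}$, both statements below are true.*

1. *If $\Xi=0$, exact recovery holds for (2.2).*
2. *Let $0<\nu\le 1/(n^{3/2}\Lambda)$, let $\Xi$ be any matrix with $\|\Xi\|_F\le\nu\sqrt{nT}$, and take $\lambda=\nu\sqrt{nT}$. For every solution of (2.1), the matrix $\hat U$ of the top $r$ left singular vectors of $\hat\Theta$ satisfies*
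$$\|U_\perp^\top\hat U\|_F\le\Lambda\sqrt n\,\nu.$$

**Remark.** The weight has a simple role. A dual certificate is a $d\times T$ matrix with operator norm at most one and columns of length at most $\sqrt{d/T}$. Its squared singular values thus sum to at most $d$. If the restricted solution has rank $r$, the true subspace takes exactly $r$ of this budget. Rotation invariance spreads the remainder almost evenly over the other $d-r$ directions. They stay strictly below one as soon as a positive fraction of the columns is short and $T$ is large. The main difficulty is to prove that such a small weight does not make the restricted solution lose rank. This is Lemma 2.6.

*Proof.* In this proof and in the appendix, $c$ and $C$ depend only on $\kappa$ and $p$, and $C_0$ is chosen last. Let $c_1=c_1(\kappa)\le1/32$ be the constant defined in the proof of Lemma 2.6, and set

$$q=\frac p8\exp\Big(-\frac{16a^2r}{c_1^2}\Big),\qquad \pi=\frac1{aq^2}\sqrt{\frac{nd}T}.$$

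Call an event *likely* if it fails with probability at most $C\pi$. By increasing $C_0$, we can make $\Lambda$ exceed any given multiple of $1/(aq^2)$. It is therefore enough to show that the conclusions are likely.

We may assume $T\ge C_0^2nd$, since otherwise the claim is empty. As $a\sqrt r\le1/q$ and $d\ge n^3$, we also have

$$\pi\ge q^{-1}\sqrt{n^4r/T}. \tag{2.4}$$

We use three lemmas, proved in Appendix A.1.

**Lemma 2.5.** *It is likely that*

$$\Big\|\frac1T\sum_t\tilde X_t^\top\tilde X_t\Big\|\le2n,\qquad\frac1T\sum_{t\in\mathcal I}|y_t|\le2n,\qquad\frac1T\sum_t\|S_t\|^2\le C,$$

$$\beta:=\max\Big\{\Big\|\frac1T\sum_{t\in\mathcal O}\tilde X_t^\top\tilde X_t\Big\|,\ \frac1T\sum_{t\in\mathcal O}\|A_t\|^2\Big\}\le\frac{aq^2}{10^5\kappa}.$$

**Lemma 2.6.** *It is likely that every $V$ with $F(UV)\le F_U+c_1$ satisfies $c_1I\preceq D_V\preceq74I$.*

**Lemma 2.7.** *For $D\succ0$, let*

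$$\mathcal G(D)=\big\{t\in\mathcal I\cap L:\ a^2v_t^\top D^{-1}(A_t^\top A_t)^{-1}D^{-1}v_t\le\tfrac14\big\}.$$

*It is likely that, for all $D\succeq c_1I$ and all unit vectors $e$, at least $qT$ tasks $t\in\mathcal G(D)$ satisfy $|\langle v_t,e\rangle|>1/(4\kappa)$.*

The bound on $\beta$ and the conclusions of Lemmas 2.6 and 2.7 depend only on $\mathcal A$. In Steps 1 to 3 we assume them and condition on $\mathcal A$. Bounds in expectation are turned into likely events by Markov's inequality.

**Step 1: the restricted solution.** Let $\bar V$ be the solution of the restricted problem with least Frobenius norm. Put $D=D_{\bar V}$, $w_t=D^{-1}\bar V_t$ and $W=[w_t]$, so that $WW^\top=TI_r$.

Since $\bar V$ has full row rank, the nuclear norm has gradient $W/\sqrt T$ at $\bar V$. Optimality gives vectors $z_t\in\mathbb R^n$ with

$$|z_t|\le1,\qquad z_t^\top(y_t-A_t\bar V_t)=|y_t-A_t\bar V_t|,\qquad A_t^\top z_t=w_t. \tag{2.5}$$

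A nonzero residual determines $z_t$. If the residual is zero, we take the shortest choice $z_t=A_t(A_t^\top A_t)^{-1}w_t$. All the $z_t$ are then $\mathcal A$-measurable.

Conditions (2.5) characterize $\bar V_t$ as the minimizer of the strictly convex function $x\mapsto|y_t-A_tx|+\frac12x^\top D^{-1}x$. For $t\in\mathcal G:=\mathcal G(D)$, the point $av_t$ has zero residual and meets these conditions. Hence

$$w_t=aD^{-1}v_t\quad\text{and}\quad|z_t|\le\tfrac12\qquad\text{for }t\in\mathcal G. \tag{2.6}$$

**Step 2: an approximate certificate.** Let $\zeta_t=G_t^\top z_t$ and $Z=[\zeta_t]$. Proposition 2.3, (2.6) and $|\mathcal G|\ge qT$ give

$$\frac1T\sum_t|\zeta_t|^2=\frac dT\sum_t|z_t|^2-r\le d\Big(1-\frac{3q}4\Big)-r\le m\Big(1-\frac{3q}4\Big).$$

The vectors $(\zeta_t)_{t\in\mathcal I}$ are independent and uniform on spheres in $\mathbb R^m$, of squared radii at most $d\le2m$. The mean of $T^{-1}\sum_{\mathcal I}\zeta_t\zeta_t^\top$ is therefore at most $(1-3q/4)I$.

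By fact (F1) of the appendix, the expected deviation from this mean is at most $C\sqrt{d/T}$. It is thus likely that the deviation is at most $q/8$. The outliers add at most $\beta\le q/8$. Consequently

$$\|Z\|/\sqrt T\le\sqrt{1-q/2}\le1-q/4. \tag{2.7}$$

An exact certificate must also make $H:=ZW^\top/T$ vanish. The clean terms of $H$ are independent and centered, so their sum has expected squared Frobenius norm

$$T^{-2}\sum_{t\in\mathcal I}|\zeta_t|^2|w_t|^2\le dr/T.$$

The outlier terms sum to a matrix of Frobenius norm at most $T^{-1}\|[\zeta_t]_{\mathcal O}\|\,\|[w_t]_{\mathcal O}\|_F\le\beta$. With $\ell=aq/(1100\kappa)$, it is therefore likely that $\|H\|_F\le\ell q/16$.

**Step 3: the extra sample removes the error.** Since $n>r$, for each $t\in\mathcal G$ we can choose an $\mathcal A$-measurable unit vector $\eta_t$ with $A_t^\top\eta_t=0$. The vectors $g_t=G_t^\top\eta_t$ are independent and uniform on the sphere of radius $\sqrt d$ in $\mathbb R^m$. By (F1), it is likely that $\|T^{-1}\sum_{\mathcal G}g_tg_t^\top\|\le4$.

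We claim that it is also likely that

$$\frac1T\sum_{t\in\mathcal G}|g_t^\top Mw_t|\ge\ell\|M\|_F\qquad\text{for all }M\in\mathbb R^{m\times r}. \tag{2.8}$$

By (2.6) and Lemmas 2.6 and 2.7, every $x\in\mathbb R^r$ satisfies

$$\frac1T\sum_{t\in\mathcal G}|\langle w_t,x\rangle|\ge \frac{aq|D^{-1}x|}{4\kappa}\ge\frac{aq|x|}{296\kappa}.$$

If $g$ has the law of the $g_t$, then $\mathbb E|M^\top g|^2\ge\|M\|_F^2$ and $\mathbb E|M^\top g|^4\le3(\mathbb E|M^\top g|^2)^2$. Hölder's inequality gives $\mathbb E|M^\top g|\ge\|M\|_F/\sqrt3$. So the left side of (2.8) has mean at least $2\ell\|M\|_F$.

By symmetrization and contraction, with independent signs $\varepsilon_t$, the largest deviation from this mean over $\|M\|_F\le1$ has expectation at most

$$4\,\mathbb E\Big\|\frac1T\sum_{t\in\mathcal G}\varepsilon_tg_tw_t^\top\Big\|_F\le4\sqrt{dr/T}.$$

This proves the claim.

The left side of (2.8) is the support function of the compact convex set $\{T^{-1}\sum_{\mathcal G}\alpha_tg_tw_t^\top:|\alpha_t|\le1\}$. This set therefore contains the Frobenius ball of radius $\ell$. Hence there are numbers $|\alpha_t|\le q/16$ with

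$$\frac1T\sum_{t\in\mathcal G}\alpha_tg_tw_t^\top=-H.$$

Set $z_t'=z_t+\alpha_t\eta_t$ on $\mathcal G$, set $z_t'=z_t$ elsewhere, and let $Z'=[G_t^\top z_t']$. The $z_t'$ still satisfy (2.5). Using (2.7), we obtain

$$Z'W^\top=0,\qquad\|Z'\|/\sqrt T\le1-q/8,\qquad|z_t'|\le\tfrac34\ \text{ for }t\in\mathcal G. \tag{2.9}$$

**Step 4: exact recovery.** Given any $\Theta$, let $\Pi=I-W^\top W/T$ and write

$$U_\perp^\top\Theta=MW+N,\qquad M=U_\perp^\top\Theta W^\top/T,\qquad N=U_\perp^\top\Theta\,\Pi.$$

If $\|B\|\le1$, the matrix $UW/\sqrt T+U_\perp B\Pi$ has operator norm one. Therefore $\|\Theta\|_*\ge\langle UW,\Theta\rangle/\sqrt T+\|N\|_*$.

Next, bound each $|y_t-\tilde X_t\Theta_t|$ from below by $z_t'^\top(y_t-\tilde X_t\Theta_t)$, keeping the slack on $\mathcal G$. Since $[\tilde X_t^\top z_t']=UW+U_\perp Z'$, (2.9) gives

$$F(\Theta)\ge\frac1T\sum_tz_t'^\top y_t+\frac q8\frac{\|N\|_*}{\sqrt T}+\frac1{4T}\sum_{t\in\mathcal G}|y_t-\tilde X_t\Theta_t|.$$

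By (2.5), the first term equals $F(U\bar V)=F_U$. Thus $F_U$ is the global minimum of $F$.

For $t\in\mathcal G$ we have $\eta_t^\top(y_t-\tilde X_t\Theta_t)=-g_t^\top(Mw_t+N_t)$. By (2.8) and (2.3),

$$\ell\|M\|_F\le\frac1T\sum_{t\in\mathcal G}|y_t-\tilde X_t\Theta_t|+2\frac{\|N\|_*}{\sqrt T}.$$

Together, the last two displays give

$$\|M\|_F+\frac{\|N\|_*}{\sqrt T}\le\frac C{aq^2}\big(F(\Theta)-F_U\big). \tag{2.10}$$

Every minimizer of $F$ thus has $U_\perp^\top\Theta=0$. It then solves the restricted problem, and has rank $r$ by Lemma 2.6. This proves the first statement.

**Step 5: noise.** Let $(\hat\Theta,\hat\Gamma)$ solve (2.1). Put

$$R=Y^a-\mathcal X(\hat\Theta+\hat\Gamma),\qquad P=\big(\|\hat\Theta\|_*+\sqrt{d/T}\,\|\hat\Gamma\|_{2,1}\big)/\sqrt T.$$

Comparing with a solution of the noiseless problem gives

$$\tfrac12\|R\|_F^2+\lambda\sqrt T\,P\le\tfrac12\lambda^2+\lambda\sqrt T\,F_U.$$

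We also have $y_t-\tilde X_t\hat\Theta_t=\tilde X_t\hat\Gamma_t+S_t(R_t-a_t\Xi_t)$. By Lemma 2.5, $F(\hat\Theta)\le P+C(\|R\|_F+\lambda)/\sqrt T$. Combining the two bounds and maximizing over $\|R\|_F$, we find

$$F(\hat\Theta)-F_U\le C\lambda/\sqrt T=C\nu\sqrt n.$$

By (2.10), with $\varrho=C\nu\sqrt n/(aq^2)$,

$$\|U_\perp^\top\hat\Theta\|_F\le\varrho\sqrt T,\qquad\|U_\perp^\top\hat\Theta\|_*\le\varrho\sqrt{rT}.$$

Now (2.3), Lemma 2.5 and the bound on $\nu$ give

$$F(UU^\top\hat\Theta)\le F(\hat\Theta)+\varrho\sqrt{2nr}\le F_U+c_1.$$

By Lemma 2.6, the $r$-th singular values satisfy $\sigma_r(\hat\Theta)\ge\sigma_r(U^\top\hat\Theta)\ge c_1\sqrt T$. Finally,

$$\|U_\perp^\top\hat U\|_F\le\|U_\perp^\top\hat\Theta\|_F/\sigma_r(\hat\Theta)\le\varrho/c_1\le\Lambda\sqrt n\,\nu.\qquad\square$$

### 2.4 Application to Multi-Task Learning

We specialize the theorem to two choices of $a$. In both, $\Xi=0$, $n\ge r+1$ and $d\ge C_0n^3$.

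**Corollary 2.8 (No damping).** *Let $a=1$ and $\epsilon\le e^{-Cr}/n$, with $C=C(\kappa)$ large enough. Then exact recovery holds with probability at least $1-e^{Cr}\sqrt{nd/T}$.*

*Proof.* The problem does not depend on $p$. Take $p=p_0$ and note that $\Lambda\le e^{Cr}$. □

**Corollary 2.9 (Damping).** *Let $p\le p_0$, $a=n^{-1/2}$ and $\epsilon\le cn^{-3/2}$, with $c=c(\kappa,p)$ small enough. Then exact recovery holds with probability at least $1-Cn\sqrt{d/T}$.*

*Proof.* Here $a^2r<1$, so $\Lambda\le C\sqrt n$. □

**Remark.** Once $\operatorname{col}(U)$ is known, least squares on this subspace returns $\Theta_t^*$ exactly for every clean task, because $X_tU$ is injective. An outlier whose parameter lies outside the subspace and is independent of $X_t$ almost surely leaves a nonzero residual, because $n>r$. Refitting therefore identifies these outliers as well. The next section shows that the support of $\hat\Gamma$ may fail to do so.

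## 3. Limits of the undamped problem

In this section $a=1$, $\Gamma^*=0$, $\Xi=0$ and $v_t\sim\mathcal N(0,I_r)$. We replace the weight in (2.2) by $\rho\sqrt{d/T}$, for a deterministic $\rho\in(0,\infty]$. The value $\rho=\infty$ forces $\Gamma=0$ and gives nuclear norm minimization.

### 3.1 Properties of the solutions

Suppose that $UV$ is a solution of rank $r$. Let $D=D_V$ and $w_t=D^{-1}V_t$. Optimality gives vectors $z_t$ with $|z_t|\le\rho$ such that $[\tilde X_t^\top z_t]/\sqrt T$ is a subgradient of the nuclear norm at $UV$. On a flagged task, $z_t$ is $\rho$ times the unit vector along the residual $A_t(v_t-V_t)$.

The form of the subdifferential implies

$$A_t^\top z_t=w_t,\qquad\sum_tG_t^\top z_tw_t^\top=0,\qquad\frac1T\sum_t|z_t|^2\le1. \tag{3.1}$$

The last inequality holds because a matrix with $d$ rows and operator norm at most one has squared Frobenius norm at most $d$.

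**Proposition 3.1.** *Let $d\ge n+r$. Almost surely, exact recovery implies that some solution leaves at least $(d-r)/n$ tasks unflagged.*

*Proof.* Let $\bar V$ be the restricted solution of least Frobenius norm, for the weight considered here. Under exact recovery, $U\bar V$ is a global solution and has rank $r$. Condition on $\mathcal A$, and suppose that $\bar V$ has rank $r$ and leaves fewer than $m/n$ tasks unflagged. We show that (3.1) almost surely fails.

The row spaces of the unflagged $G_t$ are independent uniform $n$-dimensional subspaces of $\mathbb R^m$. Almost surely their sum $\mathcal V$ is direct and is a proper subspace. Let $b_t$ be the first coordinate of $w_t$. Then $\sum_tb_t^2=T$, and (3.1) requires $\sum_tb_tG_t^\top z_t=0$.

Suppose first that $b_t\ne0$ for some flagged task. The flagged $z_t$ are $\mathcal A$-measurable, so the flagged part of this sum is almost surely nonzero, rotation invariant, and independent of $\mathcal V$. It almost surely lies outside $\mathcal V$, and the other terms cannot cancel it.

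Otherwise, directness forces $b_tz_t=0$ for all $t$. Then $b_tw_t=0$, so all the $b_t$ vanish, a contradiction. □

### 3.2 Lower bound

**Theorem 3.2.** *For every $\gamma\in(0,1)$ there are $c>0$ and $r_0$ with the following property. Fix $r\ge r_0$ and $r<n\le(2-\gamma)r$. Let $d\to\infty$, with arbitrary sequences $T$ and $\rho$. With probability tending to one, exact recovery implies all of the following:*

1. *$\rho\le1+\gamma$;*
2. *every solution flags at least $(1-e^{-cr})T$ tasks;*
3. *$T\ge e^{cr}d$.*

**Remark.** By the first point, the probability that the nuclear norm alone recovers the subspace tends to zero, however many tasks there are. The third point and Corollary 2.8 show that the undamped robust problem needs $e^{\Theta(r)}d$ tasks throughout this range of $n$.

*Proof.* By Proposition 3.1 we may assume $T\ge m/n$, so that $T\to\infty$. Put $\theta=\gamma/8$. For $D\succ0$ with $\operatorname{tr}D\le(1+\theta)r$, consider the single-task event

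$$\mathcal E_D=\{v_t^\top D^{-1}(A_t^\top A_t)^{-1}D^{-1}v_t\le1+\theta\}.$$

Let $\delta_i$ be the eigenvalues of $D$. The weights $\min(\delta_i^{-2},3)$ lie in $[0,3]$. Each is at least $3-2\delta_i$, so they sum to at least $(1-2\theta)r$. The lower tail bound for weighted chi-squared variables [Laurent and Massart (2000), Lemma 1] gives

$$\mathbb P\big(|D^{-1}v_t|^2\le(1-3\theta)r\big)\le e^{-\theta^2r/36}.$$

Outside this event, $\mathcal E_D$ requires the variable $\chi$ of Proposition 2.3 to exceed $(1-\gamma/2)r$. As $d\to\infty$, $\chi$ converges in law to a chi-squared variable with $n-r+1\le(1-\gamma)r+1$ degrees of freedom. Hence $\mathbb P(\mathcal E_D)\le e^{-c'r}$ for some $c'=c'(\gamma)>0$, once $r_0$ and $d$ are large.

By fact (F3) of the appendix, with probability tending to one, each $\mathcal E_D$ holds for at most $2e^{-c'r}T$ tasks, simultaneously in $D$. By the law of large numbers, we may also assume $T^{-1}\sum_t|v_t|^2\le(1+\theta)^2r$.

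Now take any solution $UV$ of rank $r$. Since $w_t^\top(v_t-V_t)=z_t^\top A_t(v_t-V_t)\ge0$,

$$\operatorname{tr}D_V=\frac1T\sum_tw_t^\top V_t\le\frac1T\sum_tw_t^\top v_t\le(1+\theta)r.$$

An unflagged task has $V_t=v_t$, and so $A_t^\top z_t=D_V^{-1}v_t$. If moreover $|z_t|^2\le1+\theta$, then $\mathcal E_{D_V}$ holds for this task.

By (3.1), at least $\theta T/(1+\theta)$ tasks have $|z_t|^2\le1+\theta$. If $\rho^2>1+\theta$, all of them are unflagged. This is impossible once $2e^{-c'r}<\theta/(1+\theta)$. Therefore $\rho^2\le1+\theta$, which gives the first point.

It follows that $\mathcal E_{D_V}$ holds for every unflagged task, so there are at most $2e^{-c'r}T$ of them. Proposition 3.1 then gives $(d-r)/n\le2e^{-c'r}T$. The other two points follow with $c=c'/2$ and $r_0$ large enough. □

## 4. Discussion

The column-sparse term lets a convex problem recover the shared subspace with the smallest possible number of samples per task. It does so by giving up on many clean tasks, which refitting then recovers. With scarce data, a nonzero column of $\hat\Gamma$ can therefore be poor evidence that a task is an outlier. Exactness comes from the tasks that are fitted with room to spare, and damping supplies a constant fraction of such tasks.

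Several questions remain. At $n=r+1$, counting parameters suggests that $r(d-r)$ tasks could suffice, and Corollary 2.9 is a factor of order $r$ above this. We do not claim that the condition $d\gtrsim n^3$ or the outlier fraction is sharp. The noise bound covers worst-case perturbations and does not decrease with $T$, so it should be improvable for independent noise. Our proof uses isotropic designs, and outliers that do not depend on the clean designs. It does not cover the entrywise $L_1$ penalty. Finally, the constants have not been optimized and we have run no experiments.

## A. Appendix

Besides symmetrization, contraction and Dudley's inequality, we use three standard facts.

**(F1)** If $x_1,\dots,x_k$ are independent and uniform on the sphere of radius $\sqrt j$ in $\mathbb R^j$, and $b_i\in[0,1]$, then

$$\mathbb E\Big\|\sum_ib_i(x_ix_i^\top-I)\Big\|\le C(\sqrt{jk}+j).$$

For weights in $\{0,1\}$, integrate [Vershynin (2018), Theorem 4.6.1]. Convexity in the weights gives the general case.

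**(F2)** The same theorem, applied to Gaussian matrices, gives $\mathbb E\|S_t^{-1}-I\|^2\le Cn/d$ and $\mathbb E\|X_tU\|^8\le Cn^4$. For $d\ge2n$, [Halko et al. (2011), Proposition A.3] gives $\mathbb P(\|S_t\|\ge u)\le(6/u)^{d-n+1}$. Under the assumptions of Theorem 2.4, it follows that $\mathbb E\|S_t\|^8\le C$ and $\mathbb E\|A_t\|^4\le Cn^2$.

**(F3)** Over a class of events of VC dimension $j$, the largest deviation between the probability and the frequency in $k$ i.i.d. trials has expectation at most $C\sqrt{j/k}$ [Vershynin (2018), Theorem 8.3.23]. Events defined by the signs of at most two functions from a $j$-dimensional vector space have VC dimension at most $Cj$. The events in Lemma 2.7 and Theorem 3.2 are defined by inequalities that are quadratic in the entries of $D^{-1}$ and $e$. Their VC dimension is thus at most $Cr^4$.

### A.1 Proofs of the lemmas

*Proof of Lemma 2.5.* Each row of $\tilde X_t$ is uniform on the sphere of radius $\sqrt d$. Apply (F1) to each of the $n$ row indices. For any fixed set of tasks $\mathcal J$, this gives

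$$\mathbb E\Big\|\sum_{t\in\mathcal J}(\tilde X_t^\top\tilde X_t-nI)\Big\|\le Cn\big(\sqrt{d|\mathcal J|}+d\big).$$

Taking all the tasks proves the first bound. The next two follow from Chebyshev's inequality, using $\mathbb E|y_t|^2\le nr\le n^2$ on $\mathcal I$ and (F2).

Each of the two sums defining $\beta$ has a mean of norm at most $Cn\epsilon\le C/\Lambda$. Since $n\epsilon\le1$ and $T\ge nd$, the display above and (F2) bound their expected deviations by $C\sqrt{nd/T}=Caq^2\pi$. The bound on $\beta$ follows for $C_0$ large. □

Lemma 2.6 rests on a statement about a single task, proved in Appendix A.2.

**Proposition A.1.** *Let $n>r$. Let $A\in\mathbb R^{n\times r}$ be standard Gaussian, and let $v$ be independent of $A$ and satisfy (1.1). Fix a unit vector $e$ and $D_0\succeq0$ with $D_0e=0$ and $\operatorname{tr}D_0\le5n$. For $\delta>0$, let $\hat z$ maximize*

$$z^\top Av-\tfrac12z^\top A(D_0+\delta ee^\top)A^\top z\qquad\text{over }|z|\le1,$$

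*and put $\omega=\hat z^\top Ae$. Set $c_0=10^{-6}\kappa^{-2}$. There is $\delta_0=\delta_0(\kappa)\in(0,1]$ such that:*

1. *if $\delta\le\delta_0$, then $\mathbb E\omega^2\ge1+c_0$;*
2. *if $\delta\ge73$, then $\mathbb E\omega^2\le1/4$.*

*The second point uses only the moment bound in (1.1).*

Note that $\omega$ does not depend on the choice of maximizer, by strict concavity in $z^\top Ae$.

*Proof of Lemma 2.6.* Set $c_1=c_0\delta_0/32$ and $p_0=c_0/16$. For $C_0$ large, $|\mathcal I\setminus L|\ge(1-c_0/4)T$. We work on the event of Lemma 2.5, where $\beta\le1/4$.

*Variational form.* For $D\succeq0$, define

$$h_t(D)=\min_x\Big\{|y_t-A_tD^{1/2}x|+\tfrac12|x|^2\Big\}=\max_{|z|\le1}\Big\{z^\top y_t-\tfrac12z^\top A_tDA_t^\top z\Big\},$$

$$\Phi(D)=\tfrac12\operatorname{tr}D+\frac1T\sum_th_t(D).$$

The two forms of $h_t$ agree by the minimax theorem. The function $h_t$ takes values in $[0,|y_t|]$, is nonincreasing in $D$, and is $\frac12\|A_t\|^2$-Lipschitz in operator norm.

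The quantity $\|V\|_*/\sqrt T$ is the minimum of $\frac12\operatorname{tr}D+\frac1{2T}\|B\|_F^2$ over the factorizations $V=D^{1/2}B$. This minimum is attained at $D=D_V$. Hence

$$\Phi(D_V)\le F(UV),\qquad\Phi(D)\ge F_U\quad\text{for all }D\succeq0. \tag{A.1}$$

Let $F(UV)\le F_U+c_1$. Comparing with $F(0)$ and applying (2.3) to the outliers gives

$$\operatorname{tr}D_V\le2n+c_1+\sqrt\beta\operatorname{tr}D_V.$$

So $\operatorname{tr}D_V\le5n$.

*Uniform approximation.* For $t\in\mathcal I$, define $h_t^\circ$ like $h_t$, with $(A_t,y_t)$ replaced by $S_t^{-1}(A_t,y_t)=(X_tU,a_tX_tUv_t)$. The first form of $h_t$ gives $|h_t^\circ-h_t|\le\|S_t^{-1}-I\|\,|y_t|$. By (F2),

$$|\mathbb Eh_t^\circ(D)-\mathbb Eh_t(D)|\le C\sqrt{n^3/d}\le c_1/2.$$

Consider the vectors $(h_t(D)/\sqrt T)_{t\in\mathcal I}$ with $\operatorname{tr}D\le6n$. They lie in a ball of radius $R_1$, and their covering number at scale $u$ is at most $(1+R_2/u)^{r^2}$, where

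$$R_1=\Big(\frac1T\sum_{t\in\mathcal I}|y_t|^2\Big)^{1/2},\qquad R_2=6n\Big(\frac1T\sum_{t\in\mathcal I}\|A_t\|^4\Big)^{1/2}.$$

We have $\mathbb ER_1\le n$ and $\mathbb ER_2\le Cn^2$. Symmetrization and Dudley's inequality, with $\log(1+x)\le x$, give

$$\mathbb E\sup_{\operatorname{tr}D\le6n}\Big|\frac1T\sum_{t\in\mathcal I}\big(h_t(D)-\mathbb Eh_t(D)\big)\Big|\le\frac C{\sqrt T}\,\mathbb E\big(R_1+r\sqrt{R_1R_2}\big)\le C\sqrt{\frac{r^2n^3}T}.$$

By (2.4), it is likely that

$$\sup_{\operatorname{tr}D\le6n}\Big|\frac1T\sum_{t\in\mathcal I}\big(h_t(D)-\mathbb Eh_t^\circ(D)\big)\Big|\le c_1. \tag{A.2}$$

*Extreme eigenvalues.* Write $D_V=D_0+\delta ee^\top$, where $e$ is a unit eigenvector with eigenvalue $\delta$. The map $u\mapsto h_t^\circ(D_0+uee^\top)$ is a maximum of affine functions. Its derivative at $u>0$ is $-\omega^2/2$, with $\omega$ as in Proposition A.1 for the parameter $u$ and the vector $a_tv_t$.

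If $\delta\le\delta_0/2$, increase this eigenvalue by $\delta_0/2$. No $h_t$ increases. By (A.2) and the first point of Proposition A.1, applied on $\mathcal I\setminus L$, the change in $\Phi$ is at most

$$\frac{\delta_0}4\Big(1-\big(1-\tfrac{c_0}4\big)(1+c_0)\Big)+2c_1\le-\frac{c_0\delta_0}8+2c_1=-2c_1.$$

If $\delta\ge74$, decrease it by one. By the second point, applied on $\mathcal I$, and the Lipschitz bound on $\mathcal O$, the change in $\Phi$ is at most

$$-\tfrac12+\tfrac18+\tfrac\beta2+2c_1\le-2c_1.$$

Both cases contradict (A.1), since $\Phi(D_V)\le F_U+c_1$. All the eigenvalues of $D_V$ therefore lie in $[c_1,74]$. □

*Proof of Lemma 2.7.* Let $u=16a^2r/c_1^2$, which is at most $d/2$ for $C_0$ large. Fix $D$, $e$ and $t\in\mathcal I\cap L$.

By (1.1) and Markov's inequality, with probability at least $1/2$ we have both $|\langle v_t,e\rangle|>1/(4\kappa)$ and $|v_t|^2\le4r$. In that case $|aD^{-1}v_t|^2\le u/4$.

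Since $n\ge r+1$, the Beta variable of Proposition 2.3 stochastically dominates a $\mathrm{Beta}(1,\frac{d-n}2)$ variable. Hence

$$\mathbb P(\chi\ge u)\ge(1-u/d)^{d/2}\ge e^{-u}.$$

So task $t$ has the required property with probability at least $e^{-u}/2$.

There are at least $pT/2$ tasks in $\mathcal I\cap L$. By (F3), the frequency of the property among them is at least $e^{-u}/4$ for all $D$ and $e$, except with probability $Cr^2/(q\sqrt T)$. This is at most $C\pi$ by (2.4). The resulting number of tasks is at least $pTe^{-u}/8=qT$. □

### A.2 A single Gaussian task

We now prove Proposition A.1. Put

$$\sigma=\langle v,e\rangle,\qquad g=Ae,\qquad K=AD_0A^\top,\qquad y_0=A(v-\sigma e).$$

The vector $g$ is standard Gaussian and independent of $(v,K,y_0)$. We have $\mathbb E\operatorname{tr}K\le5n^2$, $\mathbb E|y_0|\le n$ and $\mathbb E|Av|\le n$. Since $\operatorname{rank}D_0\le r-1\le n-2$,

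$$\dim\ker K\ge2. \tag{A.3}$$

With $f(z)=z^\top y_0-\frac12z^\top Kz$, the vector $\hat z$ maximizes $f(z)+\sigma g^\top z-\frac\delta2(g^\top z)^2$ on the unit ball.

*Proof of the first point.* We first study the maximizer at $\delta=0$, and then compare it with $\hat z$. Condition on $(v,K,y_0)$. Changing the signs of $g$ and $\sigma$ if necessary, assume $\sigma>0$.

**Polar coordinates.** Consider the map

$$(z,\tau)\longmapsto y=(K+\tau I)z,\qquad|z|=1,\quad\tau>0.$$

It is injective, since $|(K+\tau I)^{-1}y|$ is strictly decreasing in $\tau$. Its image contains every $y\notin\operatorname{col}(K)$. The corresponding $z=z(y)$ is the unique maximizer of $z^\top y-\frac12z^\top Kz$ on the unit ball.

Let $B$ be the compression of $K+\tau I$ to $z^\perp$, and extend $B^{-1}$ by zero along $z$. From $\dot y=(K+\tau I)\dot z+\dot\tau z$, we see that the map has Jacobian $\det B$, and that $z(y)$ has derivative $B^{-1}$. The eigenvalues of $B$ are $\tau+k_i$, where $k_1\le\dots\le k_{n-1}$ depend on $z$ but not on $\tau$. By (A.3), $k_1=0$.

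For $s>0$, define

$$\xi_s=g^\top z(y_0+sg).$$

In these coordinates, $g=(Kz+\tau z-y_0)/s$. Its component orthogonal to $z$ does not depend on $\tau$. Its component along $z$ is $\xi_s=x_0+\tau/s$, where $x_0=z^\top(Kz-y_0)/s$. Given $z$, the variable $\xi_s$ therefore has density proportional to

$$e^{-x^2/2}J(x)\quad\text{on }(x_0,\infty),\qquad J(x)=\prod_{i=1}^{n-1}\Big(x-x_0+\frac{k_i}s\Big). \tag{A.4}$$

Here $J(x_0)=0$, $J'(x_0)\ge0$ and $J'/J=s\operatorname{tr}B^{-1}$. Write $\mathbb E_z$ for expectation under (A.4). Integration by parts gives

$$\mathbb E_z\xi_s^2\ge1+\mathbb E_z[J''/J], \tag{A.5}$$

and, for every compactly supported Lipschitz function $\varphi$,

$$s\,\mathbb E_z\big[\varphi(\xi_s)\operatorname{tr}B^{-1}\big]=\mathbb E_z\big[\xi_s\varphi(\xi_s)-\varphi'(\xi_s)\big]. \tag{A.6}$$

**A gain at $\delta=0$.** Take $s=\sigma$, so that $y=Av$ and $\tau\le|Av|$. For $n\ge3$, two applications of the arithmetic-geometric mean inequality give

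$$\frac{J''}J=\sum_{i\ne j}\frac{\sigma^2}{(\tau+k_i)(\tau+k_j)}\ge\frac{(n-1)(n-2)\,\sigma^2}{Q^2},\qquad Q=|Av|+\frac{\operatorname{tr}K}{n-1}.$$

Unconditionally, $\mathbb EQ\le9n$. So with probability at least $1/2$, both $Q\le36n$ and $|\sigma|>1/(4\kappa)$ hold. Since $(n-1)(n-2)\ge2n^2/9$, we then have $J''/J\ge10c_0$. By (A.5),

$$\mathbb E\min\{2,\mathbb E_z\xi_\sigma^2\}\ge1+\mathbb E\min\{1,J''/J\}\ge1+5c_0.$$

If $n=2$, then $r=1$, $K=0$ and $y_0=0$. In this case $\xi_\sigma=|g|$ and $\mathbb E_z\xi_\sigma^2=2$, so the left side is again at least $1+5c_0$.

The density (A.4) is 1-strongly log-concave. A deviation of size $u$ from its mean thus has probability at most $2e^{-u^2/4}$ [Wainwright (2019), Theorem 3.16]. Let $b\ge2$.

- If $|\mathbb E_z\xi_\sigma|\ge5$, then $|\xi_\sigma|\ge2$ with conditional probability above $1/2$, and $\mathbb E_z\min\{\xi_\sigma^2,b^2\}\ge2$.
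- Otherwise $\mathbb E_z\xi_\sigma^4\le C$, and truncation at $b$ lowers the second moment by at most $C/b^2$.

We can therefore fix $b=b(\kappa)$ such that, unconditionally,

$$\mathbb E\min\{\xi_\sigma^2,b^2\}\ge1+2c_0. \tag{A.7}$$

**Passing to $\delta>0$.** Condition again on $(v,K,y_0)$, and suppose that $\sigma\ge\sigma_0\ge2\delta b$, where $\sigma_0$ will be chosen below. The function

$$\psi(s)=\max_{|z|\le1}\{f(z)+s\,g^\top z\}$$

is convex on $\mathbb R$. By (A.3), the ray $\{y_0+sg:s>0\}$ almost surely misses $\operatorname{col}(K)$. So $\psi$ is smooth on $(0,\infty)$, with $\psi'(s)=\xi_s$ and $\psi''(s)=g^\top B^{-1}g$.

The first-order conditions show that $\hat z$ also maximizes $f(z)+(\sigma-\delta\omega)g^\top z$ on the ball. Hence $\omega\in\partial\psi(\sigma-\delta\omega)$.

Let $s_\pm=\sigma\pm\delta b$. By monotonicity of $\partial\psi$, $\omega\le b$ implies $\omega\ge\xi_{s_-}$, and $\omega\ge-b$ implies $\omega\le\xi_{s_+}$. Denote clipping to $[-b,b]$ by a bar. Both $\bar\omega$ and $\bar\xi_\sigma$ lie between $\bar\xi_{s_-}$ and $\bar\xi_{s_+}$, so

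$$|\bar\omega-\bar\xi_\sigma|\le\Delta:=\int_{s_-}^{s_+}\mathbf 1\{|\xi_s|<b\}\,g^\top B^{-1}g\;ds.$$

Let $g^{(i)}$ be the coordinates of $g$ in an eigenbasis of $K$, ordered by increasing eigenvalue, and let

$$g_*=\max_{j\le n}\frac1j\sum_{i\le j}(g^{(i)})^2.$$

These averages form a reverse martingale of mean one, so $\mathbb P(g_*>u)\le1/u$. For every $s>0$,

$$g^\top B^{-1}g\le g^\top(K+\tau I)^{-1}g\le g_*\operatorname{tr}(K+\tau I)^{-1}\le2g_*\operatorname{tr}B^{-1}.$$

The first inequality compares the maximum of $2g^\top x-x^\top(K+\tau I)x$ over $z^\perp$ with its maximum over $\mathbb R^n$. The second is summation by parts. For the third, interlacing gives $\operatorname{tr}(K+\tau I)^{-1}\le\tau^{-1}+\operatorname{tr}B^{-1}$, and $k_1=0$ gives $\tau^{-1}\le\operatorname{tr}B^{-1}$.

Apply (A.6) with $\varphi(x)=\min\{1,(b+1-|x|)_+\}$ and integrate over $s$. This gives

$$\mathbb E[\Delta/g_*]\le2(b+2)\log(s_+/s_-)\le8b(b+2)\,\delta/\sigma_0.$$

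Since $\Delta\le2b$, for every $u>0$ we obtain

$$\mathbb E\Delta\le8ub(b+2)\delta/\sigma_0+2b/u.$$

We now remove the conditioning. The event $|\sigma|<\sigma_0$ has probability at most $\kappa\sigma_0$, so

$$\mathbb E\big|\bar\omega^2-\bar\xi_\sigma^2\big|\le b^2\kappa\sigma_0+\frac{4b^2}u+\frac{16ub^2(b+2)\,\delta}{\sigma_0}.$$

Choose $\sigma_0$ small, then $u$ large, then $\delta_0\le\min\{1,\sigma_0/(2b)\}$ small, all depending only on $\kappa$. For $\delta\le\delta_0$, the right side is then at most $c_0$. With (A.7), this gives $\mathbb E\omega^2\ge1+c_0$. □

*Proof of the second point.* Let $z_0$ be the shortest maximizer of $f$ on the unit ball. It is independent of $g$, and $\nabla f(z_0)=\tau_0z_0$ for some $0\le\tau_0\le|y_0|$.

Put $\hat g=g/|g|$. The vector $z_1=z_0-(\hat g^\top z_0)\hat g$ is feasible and orthogonal to $g$, and

$$f(z_1)=f(z_0)-(\hat g^\top z_0)^2\big(\tau_0+\tfrac12\hat g^\top K\hat g\big).$$

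Comparing $\hat z$ with $z_1$, and using $f(\hat z)\le f(z_0)$, we get

$$\tfrac\delta2\,\omega^2\le\sigma\omega+(\hat g^\top z_0)^2\big(\tau_0+\tfrac12\hat g^\top K\hat g\big).$$

Given $(K,y_0)$, the moments of a uniform unit vector satisfy

$$\mathbb E(\hat g^\top z_0)^2\le\frac1n,\qquad\mathbb E\big[(\hat g^\top z_0)^2\,\hat g^\top K\hat g\big]=\frac{|z_0|^2\operatorname{tr}K+2z_0^\top Kz_0}{n(n+2)}\le\frac{3\operatorname{tr}K}{n^2}.$$

Taking expectations gives $\frac\delta2\mathbb E\omega^2\le(\mathbb E\omega^2)^{1/2}+\frac{17}2$. If $\mathbb E\omega^2\ge1/4$, this forces $\delta\le72$. □
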